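# Matching quantum machine learning with classical data: an elementary proof

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

Many learning tasks in physics ask for predictions of $f(x)=\mathrm{tr}(O\,\mathcal E(|x\rangle\langle x|))$, where $\mathcal E$ is an unknown quantum process with $m$ output qubits and $O$ is a known observable. A quantum machine learning (ML) model may use $\mathcal E$ coherently, whereas a classical ML model sees only measurement outcomes. Huang et al. [7, Theorem 1] showed that this difference matters little for the average prediction error. If $N_Q$ quantum queries achieve error $\epsilon$, then $\mathcal O(mN_Q/\epsilon)$ classical examples achieve error $\mathcal O(\epsilon)$. The proof, due to Huang, Kueng and Preskill [8], passes through packing nets, a communication protocol and Holevo's theorem.

This note gives a direct proof, which converts the quantum model itself into a classical one. It rests on two questions:

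i. *Quantum question:* How often does a quantum ML model succeed if all of its queries are answered with pure noise?

ii. *Statistical question:* How often does the worse of two prediction functions fit the training data better?

The answer to question i. is that noise lowers the success probability by a factor of at most $4^{mN_Q}$. So about $4^{mN_Q}$ simulated runs, none of which uses $\mathcal E$, produce a list containing a good prediction function. The answer to question ii. is a Chernoff bound. It shows that $\mathcal O(mN_Q/\epsilon)$ examples suffice to pick a good function from that list.

The argument uses no entropies and no nets, and every step is proved below. It also gives somewhat more than the original statement. The classical error can be brought within any constant factor greater than one of $\epsilon$, and the quantum model need only succeed with probability $2^{-\mathcal O(mN_Q)}$.

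## II. SETTING AND STATEMENT

Let $\mathcal F$ be any family of completely positive trace-preserving (CPTP) maps from $n$ qubits to $m$ qubits. Let $O$ be an $m$-qubit observable with $\|O\|\le1$, and let $\mathcal D$ be a distribution on $\{0,1\}^n$. For the unknown map $\mathcal E\in\mathcal F$ and any real function $h$, write

$$f(x)=\mathrm{tr}(O\,\mathcal E(|x\rangle\langle x|))\in[-1,1],\qquad \|h\|_{\mathcal D}=\big(\mathbb E_{x\sim\mathcal D}\,h(x)^2\big)^{1/2}.$$

The two kinds of model are those of [7, 8]. Neither is limited in runtime.

- A *classical* ML model is a randomized procedure that turns $N_C$ independent examples $(x_i,o_i)$ into a function $f_C$. Here $x_i\sim\mathcal D$, and $o_i$ results from measuring $O$ once on $\mathcal E(|x_i\rangle\langle x_i|)$. Thus $|o_i|\le1$ and $\mathbb E[o_i\mid x_i]=f(x_i)$.
- A *quantum* ML model acts on a quantum memory of any size. It makes $N_Q$ queries to $\mathcal E$, with arbitrary operations in between, and ends with a measurement whose outcome specifies a function $f_Q$. Its design may depend on $\mathcal D$, $O$ and $\mathcal F$, but $\mathcal E$ enters only through the queries.

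A quantum model that keeps its memory and answers prediction requests later is included: request all $2^n$ predictions and regard this as the final measurement. We may assume that $f_Q$ takes values in $[-1,1]$, because truncating to this interval cannot increase the error.

**Theorem 1.** *Let $m,N_Q\ge1$ and $\epsilon,p,\eta,\delta\in(0,1]$. Suppose that a quantum ML model with $N_Q$ queries satisfies, for every $\mathcal E\in\mathcal F$,*

$$\|f_Q-f\|_{\mathcal D}^2\le\epsilon\quad\text{with probability at least }p. \tag{1}$$

*Then there is a classical ML model with*

$$N_C=\mathcal O\!\left(\frac{mN_Q+\log(1/(p\delta))}{\eta^2\epsilon}\right) \tag{2}$$

*examples that satisfies, for every $\mathcal E\in\mathcal F$,*

$$\|f_C-f\|_{\mathcal D}^2\le(1+\eta)^2\epsilon\quad\text{with probability at least }1-\delta. \tag{3}$$

*The constant in (2) is absolute.*

Taking $p=2/3$, $\eta=1$ and any constant $\delta$ gives Theorem 1 of [7, 8], with $N_C=\mathcal O(mN_Q/\epsilon)$ and error $4\epsilon$. The excluded cases need no data. If $\epsilon>1$, output the zero function. If $mN_Q=0$, the distribution of $f_Q$ does not depend on $\mathcal E$, and one can sample from it.

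The proof has three steps. Sections III and IV answer the two questions above, and Section V combines the answers.

## III. QUANTUM ASPECT

Let $\mathcal N(\rho)=\mathrm{tr}(\rho)\,I/2^m$ be the map that discards its input and returns $m$ maximally mixed qubits. A quantum model can be run with $\mathcal N$ in place of $\mathcal E$, whether or not $\mathcal N$ belongs to $\mathcal F$. Let $\pi$ be the resulting distribution of $f_Q$. It does not depend on $\mathcal E$.

**Lemma 1.** *For every CPTP map $\mathcal E$ and every measurable set $G$ of functions,*

$$\pi(G)\ \ge\ 4^{-mN_Q}\,\Pr[\,f_Q\in G\text{ when the model queries }\mathcal E\,]. \tag{4}$$

*Proof.* Run the model on $\mathcal E$, but after each query apply an independent, uniformly random Pauli operator $P\in\{I,X,Y,Z\}^{\otimes m}$ to the output qubits. The model is not told $P$.

Every Pauli operator $Q\ne I$ commutes with half of the $P$ and anticommutes with the rest, so $\mathbb E_P\,PQP=0$. Let $\tau$ be any joint state of the output and the remaining memory. Expanding the output factor in the Pauli basis gives

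$$\mathbb E_P\,(P\otimes I)\,\tau\,(P\otimes I)=\frac{I}{2^m}\otimes\mathrm{tr}_{\rm out}(\tau).$$

For $\tau=(\mathcal E\otimes\mathrm{id})(\rho)$, the right side equals $(\mathcal N\otimes\mathrm{id})(\rho)$, because $\mathcal E$ preserves the trace. So each modified query acts as $\mathcal N$, and the modified run has output distribution $\pi$.

With probability $4^{-mN_Q}$, all of the random Pauli operators are the identity. Conditioned on this event, the modified run is an ordinary run on $\mathcal E$. This proves (4). ∎

## IV. STATISTICAL ASPECT

Define the training error of a function $h$ by $L(h)=\sum_{i=1}^{N_C}(h(x_i)-o_i)^2$.

**Lemma 2.** *Fix $g,h:\{0,1\}^n\to[-1,1]$, and put $a=\|h-f\|_{\mathcal D}$ and $b=\|g-f\|_{\mathcal D}$. If $a>b$, then*

$$\Pr[L(h)\le L(g)]\le\exp\!\big(-N_C(a-b)^2/64\big). \tag{5}$$

*Proof.* For a single example $(x,o)$, let

$$W=(h(x)-o)^2-(g(x)-o)^2=\big(h(x)-g(x)\big)\big(h(x)+g(x)-2o\big).$$

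Both squares lie in $[0,4]$, so $|W|\le4$. Since $W$ is affine in $o$, we may replace $o$ by $f(x)$ when computing its mean. The last factor has absolute value at most $4$. Hence

$$\mathbb E\,W=a^2-b^2,\qquad \mathbb E\,W^2\le16\|h-g\|_{\mathcal D}^2\le16(a+b)^2.$$

Set $\lambda=\frac{a-b}{32(a+b)}$, so that $|\lambda W|\le1/8$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathbb E\,e^{-\lambda W}\le1-\lambda(a^2-b^2)+16\lambda^2(a+b)^2=1-\frac{(a-b)^2}{64}\le e^{-(a-b)^2/64}.$$

The difference $L(h)-L(g)$ is a sum of $N_C$ independent copies of $W$. By Markov's inequality, it is nonpositive with probability at most $(\mathbb E\,e^{-\lambda W})^{N_C}$. ∎

## V. THE CLASSICAL MODEL

Set

$$K=\big\lceil p^{-1}4^{mN_Q}\ln(2/\delta)\big\rceil,\qquad N_C=\left\lceil\frac{64\ln(2K/\delta)}{\eta^2\epsilon}\right\rceil. \tag{6}$$

The classical model is the following.

1. Draw $h_1,\dots,h_K$ independently from $\pi$, without looking at the data.
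2. Output as $f_C$ a function in this list with the smallest training error.

Step 1 involves no experiment. The distribution $\pi$ is fixed by the description of the quantum model, and sampling from it amounts to simulating a known circuit by brute force.

*Proof of Theorem 1.* Since $2K/\delta\le 8\cdot4^{mN_Q}/(p\delta^2)$, the choice (6) obeys (2). Fix $\mathcal E\in\mathcal F$ and let $G=\{g:\|g-f\|_{\mathcal D}\le\sqrt\epsilon\}$. By (1) and Lemma 1, $\pi(G)\ge p\,4^{-mN_Q}$. The list therefore misses $G$ with probability at most $e^{-K\pi(G)}\le\delta/2$.

Now fix a list that contains some $g\in G$. The data are independent of the list. If $\|f_C-f\|_{\mathcal D}>(1+\eta)\sqrt\epsilon$, then some listed function $h$ satisfies both

$$\|h-f\|_{\mathcal D}-\|g-f\|_{\mathcal D}>\eta\sqrt\epsilon\qquad\text{and}\qquad L(h)\le L(g).$$

By Lemma 2 and a union bound over the list, this has probability at most $K\exp(-N_C\eta^2\epsilon/64)\le\delta/2$. Adding the two failure probabilities proves (3). ∎

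*a. Comparison with the original proof:* The argument of [8], which is the only earlier proof of the theorem known to us, begins with a maximal packing net of $\mathcal F$. It turns the quantum model into a decoder for this net and derives a lower bound on mutual information. It then applies Holevo's theorem and bounds the growth of the Holevo quantity query by query. Finally, it uses the packing as a covering and analyzes least squares over it. Of these steps, only least squares remains here, and its analysis is the single comparison in Lemma 2.

*b. Sources of the ideas:* The closest precedent for Lemma 1 is the channel discrimination bound of Nakahira and Kato [11], who dominate each query by a multiple of a fixed channel. Their bound could replace the entropy estimates in [8]. That shortened proof would still need the packing net, the decoder and the passage from packing to covering.

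Sampling a list removes all three. This device comes from differential privacy. Beimel, Nissim and Stemmer [4, Lemma 3.15] run a private learner many times on a dummy database to obtain a list that contains a good hypothesis.

The other ingredients are standard. The random Pauli operators form the quantum one-time pad [2, 6]. Replacing an unknown state by the maximally mixed state is familiar from work on quantum advice and quantum proofs [1, 10]. Choosing from a finite list by a union bound is Occam's razor [5]. Lemma 2 is a form of the usual Bernstein-type argument for squared loss [3, 9]. The contribution of this note is to combine these ideas into a direct reduction.

*c. Recovering the original model:* The model above is randomized, and its output need not come from a map in $\mathcal F$. Theorem 1 of [7, 8] permits both. The same two lemmas also cover the deterministic model used in [8].

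Suppose that some target functions arising from $\mathcal F$ have pairwise distances greater than $2\sqrt\epsilon$. The balls of radius $\sqrt\epsilon$ around them are disjoint, and by Lemma 1 each has $\pi$-measure at least $p\,4^{-mN_Q}$. So there are at most $4^{mN_Q}/p$ such functions. A maximal set of this kind comes within $2\sqrt\epsilon$ of every target. Using it as the list, the second paragraph of the proof gives error $(2+\eta)^2\epsilon$ with a sample size of order (2).

## VI. CONCLUSION

The bound $N_C=\mathcal O(mN_Q/\epsilon)$ has a short explanation. The answers to $N_Q$ queries can be hidden completely by a key of $2mN_Q$ random bits, and one value of that key changes nothing. A model that succeeds with access to $\mathcal E$ therefore succeeds with probability about $2^{-2mN_Q}$ without it. Classical data are needed only to recognize a successful guess, at a cost of $\mathcal O(1/\epsilon)$ examples per key bit.

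The example in [8, Appendix D] shows that the order $mN_Q/\epsilon$ cannot be improved in general. Like the original construction, the model given here searches an exponentially long list, so the result concerns sample complexity and places no limit on quantum advantages in runtime.

---

[1] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory Comput.*, 1:1–28, 2005.

[2] A. Ambainis, M. Mosca, A. Tapp, and R. de Wolf. Private quantum channels. In *FOCS*, pages 547–553, 2000.

[3] A. R. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer, 1991.

[4] A. Beimel, K. Nissim, and U. Stemmer. Characterizing the sample complexity of private learners. *arXiv preprint arXiv:1402.2224*, 2014.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 24(6):377–380, 1987.

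[6] P. O. Boykin and V. Roychowdhury. Optimal encryption of quantum bits. *Phys. Rev. A*, 67:042317, 2003.

[7] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Manuscript.

[8] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 126:190505, 2021. arXiv:2101.02464.

[9] W. S. Lee, P. L. Bartlett, and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory*, 42(6):2118–2132, 1996.

[10] C. Marriott and J. Watrous. Quantum Arthur–Merlin games. *Comput. Complex.*, 14(2):122–152, 2005.

[11] K. Nakahira and K. Kato. Simple upper and lower bounds on the ultimate success probability for discriminating arbitrary finite-dimensional quantum processes. *arXiv preprint arXiv:2012.13844*, 2020.
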